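# Large Bandwidths in Kernel Discriminant Analysis : A Short Proof of the Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two class densities are estimated using very large bandwidths, the resulting classifier behaves either like a constant rule or like a quadratic rule. Ghosh, Chaudhuri and Sengupta (2006) obtained this result by expanding the mean and the variance of each estimate, assuming finite sixth moments and a kernel with bounded third derivatives. This article derives all three cases of their theorem from one exact identity and the law of large numbers. The proof has no variance calculation and no third order remainder. It needs only second moments, and it allows the bandwidths and the sample sizes to grow at unrelated rates. We also prove their companion theorem on posterior probabilities and P-values without the central limit theorem. Both original statements tacitly exclude some degenerate cases. We make these exclusions explicit and show by counterexamples that they cannot be dropped.

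**Keywords and Phrases :** dominated convergence, large bandwidths, law of large numbers, misclassification rates, posterior probability, quadratic classifier.

## 1 Introduction

A standard way to build a nonparametric classifier is to substitute kernel density estimates into the Bayes rule (see e.g., Hand, 1982; Scott, 1992). Consider two populations on $R^d$ with densities $f_1,f_2$ and positive prior probabilities $\pi_1,\pi_2$. Let $\mathbf x_{j1},\ldots,\mathbf x_{jn_j}$ be drawn from $f_j$, all observations being independent. For a density $K$ and bandwidths $h_1,h_2>0$, put
$$\hat f_{jh_j}(\mathbf x)=\frac1{n_jh_j^d}\sum_{k=1}^{n_j}K\Big(\frac{\mathbf x_{jk}-\mathbf x}{h_j}\Big),\qquad j=1,2.$$
The kernel classifier $\hat{\mathsf d}$ chooses class-1 if $\pi_1\hat f_{1h_1}(\mathbf x)>\pi_2\hat f_{2h_2}(\mathbf x)$, and class-2 otherwise. A rule $\mathsf d$ has misclassification probability
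$$R(\mathsf d)=\pi_1\int_{\{\mathsf d=2\}}f_1+\pi_2\int_{\{\mathsf d=1\}}f_2,$$
and we write $\Delta(h_1,h_2)=R(\hat{\mathsf d})$. This is a function of the training sample.

Bandwidths that are much too large for density estimation can still classify well. Scott (1992) noted that the Gaussian kernel classifier approaches a linear rule as the bandwidth grows, and Ghosh and Chaudhuri (2004) studied the error rate when both the bandwidth and the sample sizes are large. Related limits appear in density estimation (Jones, 1993), support vector machines (Keerthi and Lin, 2003) and classification by localized depth (Dutta and Ghosh, 2015). The closest work is that of Ghosh, Chaudhuri and Sengupta (2006), henceforth GCS. Their Theorem 4.1, which is our main subject, gives the limit of $\Delta(h_1,h_2)$ for arbitrary priors and an arbitrary fixed ratio $h_2/h_1$. Their Theorem 2.1 gives rates of convergence for two measures of evidence at fixed bandwidths.

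In this article, we give simpler proofs of both theorems. The comparison is with the arguments of GCS, which are the only earlier proofs of these statements that we know. The results are due to GCS, and our tools are classical. In particular, the domination argument in the main proof is the one commonly used to expand a characteristic function to second order without a third moment (see e.g., Billingsley, 1995, Section 26). Sections 2 and 3 state the theorems, Section 4 treats the degenerate cases, and the Appendix contains the complete proofs.

## 2 Discrimination measures at fixed bandwidths

Fix $\mathbf x,h_1,h_2$, and let $N=n_1+n_2$. The score $T_j=\pi_j\hat f_{jh_j}(\mathbf x)$ is the average of the non-negative i.i.d. variables
$$Y_{jk}=\pi_jh_j^{-d}K\{(\mathbf x_{jk}-\mathbf x)/h_j\},\qquad 1\le k\le n_j.$$
Let $\tau_j$ be their expectation and $s_j^2$ their sample variance. GCS measure the evidence for class-1 by the estimated posterior $\hat p$ and by the P-value $\Phi(Z)$, where $\Phi$ is the standard normal distribution function and
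$$\hat p=\frac{T_1}{T_1+T_2},\qquad Z=\frac{T_1-T_2}{\sqrt{\hat v}},\qquad \hat v=\frac{s_1^2}{n_1}+\frac{s_2^2}{n_2}.$$
If $\hat v=0$ and $T_1\ne T_2$, we take $Z=\pm\infty$ according to the sign of $T_1-T_2$. When a ratio is $0/0$, we take $\hat p=1/2$ or $Z=0$.

**Theorem 2.1 :** *Assume that $E(Y_{j1}^2)<\infty$ and $n_j/N\to\lambda_j\in(0,1)$ as $N\to\infty$, for $j=1,2$.*

*(a) If $\tau_1+\tau_2>0$, then $|\hat p-\tau_1/(\tau_1+\tau_2)|=O_P(N^{-1/2})$.*

*(b) If $\tau_1\ne\tau_2$, then $|\Phi(Z)-I\{\tau_1>\tau_2\}|=O_P(N^{-1/2}e^{-CN})$ for some $C>0$. For bounded $K$, this also holds with $P(T_1>T_2)$ in place of $\Phi(Z)$.*

This is Theorem 2.1 of GCS. The condition in (a) only says that the limit is defined, and the condition in (b) is used in their proof, which starts from $\tau_1>\tau_2$. GCS introduce $\Phi(Z)$ as an approximation to $P(T_1>T_2)$ and denote both by one symbol, although their proof concerns $\Phi(Z)$. The last sentence of (b) covers the other reading for all bounded kernels, including the Gaussian kernel that they adopt.

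The original proof passes through asymptotic normality and the delta method. Neither is needed, because the error of $\hat p$ is bounded, for every sample, by a fixed multiple of $|T_1-\tau_1|+|T_2-\tau_2|$. In part (b), we keep the normal tail bound used by GCS and combine it directly with the law of large numbers.

## 3 Misclassification rates at large bandwidths : one identity for three cases

As the bandwidths grow, every term $K\{(\mathbf x_{jk}-\mathbf x)/h_j\}$ approaches $K(\mathbf 0)$. We therefore subtract $K(\mathbf 0)$ from each term and multiply by $2h_j^2$ *before* averaging. The rescaled terms have an integrable bound that is free of $h_j$, so the bandwidth and the sample size can be treated separately.

We assume that $K$ is bounded, that $K(\mathbf 0)>0$, and that for some symmetric matrix $H$,
$$K(\mathbf t)=K(\mathbf 0)+\tfrac12\mathbf t'H\mathbf t+o(\|\mathbf t\|^2)\quad\text{as }\mathbf t\to\mathbf 0.\tag{1}$$
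Write $C_\pi=\pi_2/\pi_1$, $C_h=h_2/h_1$, $q(\mathbf z)=\mathbf z'H\mathbf z$ and
$$Q(\mathbf x)=C_h^2\,E_{f_1}q(\mathbf X-\mathbf x)-E_{f_2}q(\mathbf X-\mathbf x).$$
This is a polynomial of degree at most two. Let $\mathsf d_Q$ be the rule that chooses class-1 if $Q(\mathbf x)>0$, and class-2 otherwise.

**Theorem 3.1 :** *Let $K$ be as above, and let $f_1,f_2$ have finite second moments. Keep $C_h$ fixed, and let $\min(h_1,n_1,n_2)\to\infty$. Then the following limits hold in $L^1$.*

*(a) If $C_\pi>C_h^d$, then $\Delta(h_1,h_2)\to\pi_1$.*

*(b) If $C_\pi<C_h^d$, then $\Delta(h_1,h_2)\to\pi_2$.*

*(c) If $C_\pi=C_h^d$ and $Q$ is not the zero polynomial, then $\Delta(h_1,h_2)\to R(\mathsf d_Q)$.*

Convergence in $L^1$ covers both the error rate given the training sample and its expectation. Since the limit is joint, one may also let the sample sizes grow first, or the bandwidths first.

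### 3.1 Comparison with the original conditions

In their Theorem 4.1, GCS assume finite sixth moments and a kernel with a mode at $\mathbf 0$ and bounded third derivatives. Such a kernel has $0\le K\le K(\mathbf 0)$, $K(\mathbf 0)>0$ and $\nabla K(\mathbf 0)=\mathbf 0$. Hence our conditions hold with $H=\nabla^2K(\mathbf 0)$, and $\mathsf d_Q$ is their quadratic classifier.

This remains true if a mode means only a local maximum with $K(\mathbf 0)>0$, since $K$ is then still bounded. Indeed, on each unit ball, $K$ is within a fixed constant of its second order Taylor polynomial at the center. As $\int K=1$, these polynomials have uniformly bounded $L^1$ norms on their balls. All norms on polynomials of degree at most two are equivalent, so their values at the centers are bounded too.

The proviso $Q\not\equiv0$ is not printed in GCS, but part (c) is false without it (see Section 4.1). It holds automatically whenever $\mathsf d_Q$ takes both values.

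### 3.2 Comparison with the original proof

GCS expand $K$ with a third order remainder and derive expansions for the mean and the variance of each estimate. The sixth moment is needed for the square of that remainder. They then replace the estimates by their means and compare the two expansions case by case.

Here the expansions of the mean and the variance are replaced by one triangle inequality, namely (2) in the Appendix. The three cases are then the three possible signs of one term in the identity (3). We also supply the passage from the decision at a single point to the error rate, which the original proof leaves implicit.

## 4 Counterexamples in the excluded cases

Nothing in this section is used in the proofs.

### 4.1 A vanishing quadratic discriminant

Let $\boldsymbol\mu_j$ and $\Sigma_j$ be the mean and the dispersion matrix of $f_j$. The quadratic part of $Q$ is $(C_h^2-1)\mathbf x'H\mathbf x$. Comparing the remaining coefficients shows that $Q\equiv0$ exactly when

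(i) $H=0$, or

(ii) $C_h=1$, $H\boldsymbol\mu_1=H\boldsymbol\mu_2$ and $\operatorname{tr}(H\Sigma_1)=\operatorname{tr}(H\Sigma_2)$.

We give an example of each kind that satisfies all the printed conditions of GCS. In both, $\pi_1=\pi_2=1/2$ and $h_1=h_2=h$. Since $\mathsf d_Q\equiv2$, part (c) without the proviso would give the limit $1/2$.

For (i), take $d=1$ and $K(t)\propto e^{-t^4}$. Let $f_1$ and $f_2$ be uniform on $[0,1]$ and $[3,4]$. A point of either interval is closer to every training observation of its own class than to any of the other class. Since $K$ is strictly decreasing in $|t|$, we have $\Delta(h,h)=0$ almost surely, for all $h,n_1,n_2$.

For (ii), take $d=2$ and the Gaussian kernel. Let $f_1,f_2$ be centered normal densities with $\Sigma_1=\operatorname{diag}(3,1)$ and $\Sigma_2=\operatorname{diag}(1,3)$. Then $E\hat f_{jh}$ is the $N(\mathbf 0,\Sigma_j+h^2\mathbf I)$ density, so $E\hat f_{1h}(\mathbf x)-E\hat f_{2h}(\mathbf x)$ has the sign of $|x_1|-|x_2|$. Let $U,V$ be independent standard normal variables. For every $h$, the law of large numbers and dominated convergence give
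$$E\Delta(h,h)\to P(\sqrt3\,|U|<|V|)=1/3\quad\text{as }n_1,n_2\to\infty.$$

### 4.2 Ties and unbounded kernels

Theorem 2.1(b) can fail when $\tau_1=\tau_2$. If the two classes have the same density, prior, bandwidth and sample size, then $Z$ is symmetric about zero. So $\Phi(Z)\ge1/2$ with probability at least $1/2$, while the indicator is zero.

For the exact probability $P(T_1>T_2)$, a second moment cannot replace boundedness of $K$. Take $d=1$, $x=0$, $h_1=h_2=1$ and $\pi_1=2/3$. Let both populations be uniform on $[-1,1]$, and let $K(t)=|t|^{-1/3}/3$ for $0<|t|\le1$, with $K=0$ elsewhere. Then $E(Y_{j1}^2)<\infty$ and $\tau_1=1/3>\tau_2=1/6$. However, independence and Markov's inequality give
$$P(T_1\le T_2)\ge P(T_1\le2/3)\,P(Y_{21}\ge2n_2/3)\ge\tfrac12(6n_2)^{-3},$$
which is not exponentially small.

## Appendix

**Proof of Theorem 2.1 :** (a) Since $(1-\hat p)T_1=\hat pT_2$ and $0\le\hat p\le1$,
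$$|(\tau_1+\tau_2)\hat p-\tau_1|=|(1-\hat p)(T_1-\tau_1)-\hat p(T_2-\tau_2)|\le|T_1-\tau_1|+|T_2-\tau_2|.$$
As $E(T_j-\tau_j)^2=Var(Y_{j1})/n_j=O(N^{-1})$, the right side is $O_P(N^{-1/2})$.

(b) Put $\delta=\tau_1-\tau_2\neq0$ and $v=\sum_jVar(Y_{j1})/\lambda_j$, and choose $C>0$ with $2Cv<\delta^2$. By the law of large numbers, $T_1-T_2\to\delta$ and $N\hat v\to v$ in probability. So, with probability tending to one, $Z$ has the sign of $\delta$ and $Z^2\ge2CN$. On that event, the bound $1-\Phi(z)\le z^{-1}e^{-z^2/2}$ for $z>0$ gives
$$|\Phi(Z)-I\{\delta>0\}|=1-\Phi(|Z|)\le(2CN)^{-1/2}e^{-CN}.$$

For the exact probability, we use the inequality of Hoeffding (1963). It states that if $W$ is a sum of independent variables confined to intervals of lengths $l_i$, then $P(W-EW\ge t)\le\exp(-2t^2/\sum l_i^2)$ for $t>0$. If $K$ is bounded, all the $Y_{jk}$ lie in some interval $[0,b]$. Taking $W=-\operatorname{sign}(\delta)(T_1-T_2)$ and $t=|\delta|$, we get
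$$|P(T_1>T_2)-I\{\delta>0\}|\le\exp\{-2\delta^2n_1n_2/(b^2N)\}.$$
This is $O(N^{-1/2}e^{-CN})$ whenever $0<C<2\delta^2\lambda_1\lambda_2/b^2$. $\square$

**Proof of Theorem 3.1 :** Put $g_h(\mathbf z)=2h^2\{K(\mathbf z/h)-K(\mathbf 0)\}$. By (1), $g_h\to q$ pointwise as $h\to\infty$. The ratio $|K(\mathbf t)-K(\mathbf 0)|/\|\mathbf t\|^2$ is bounded, near $\mathbf 0$ by (1) and elsewhere because $K$ is bounded. Hence $|g_h(\mathbf z)|\le M\|\mathbf z\|^2$ for a constant $M$ free of $h$.

Fix $\mathbf x$, and let $G_j=n_j^{-1}\sum_kg_{h_j}(\mathbf x_{jk}-\mathbf x)$ and $m_j=E_{f_j}q(\mathbf X-\mathbf x)$. Then
$$E|G_j-m_j|\le E_{f_j}\big|(g_{h_j}-q)(\mathbf X-\mathbf x)\big|+E\Big|\frac1{n_j}\sum_kq(\mathbf x_{jk}-\mathbf x)-m_j\Big|\to0.\tag{2}$$
Here the first term is free of $n_j$ and tends to zero by dominated convergence. The second is free of $h_j$ and tends to zero by the $L^1$ law of large numbers.

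By definition, $\hat f_{jh_j}(\mathbf x)=h_j^{-d}\{K(\mathbf 0)+G_j/(2h_j^2)\}$. With $\rho=C_\pi/C_h^d$, this gives the exact identity
$$\frac{2h_1^dh_2^2}{\pi_1}\big\{\pi_1\hat f_{1h_1}(\mathbf x)-\pi_2\hat f_{2h_2}(\mathbf x)\big\}=2h_2^2(1-\rho)K(\mathbf 0)+C_h^2G_1-\rho G_2.\tag{3}$$
By (2), the right side tends in probability to $-\infty$, $+\infty$ or $Q(\mathbf x)$ in cases (a), (b) and (c), respectively. Accordingly, let $\mathsf d$ be the constant rule 2, the constant rule 1 or $\mathsf d_Q$, so that $R(\mathsf d)$ is the asserted limit. Then $P\{\hat{\mathsf d}(\mathbf x)\ne\mathsf d(\mathbf x)\}\to0$ for every $\mathbf x$, except possibly at the zeros of $Q$ in case (c). The zeros of a non-zero polynomial have Lebesgue measure zero, so Fubini's theorem and dominated convergence give
$$E|\Delta(h_1,h_2)-R(\mathsf d)|\le\int P\{\hat{\mathsf d}(\mathbf x)\ne\mathsf d(\mathbf x)\}\,\{\pi_1f_1(\mathbf x)+\pi_2f_2(\mathbf x)\}\,d\mathbf x\to0.\qquad\square$$
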